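# The worst-case tail of vector-valued self-normalized processes with bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett-type inequalities for vector-valued self-normalized processes depend on the range of the noise and on a leverage-weighted sum of its variances. We determine how far the inequality of Martinez-Taboada, Gonzalez and Ramdas (2025) can be improved. Under its hypotheses, we find the logarithmic asymptotics of the worst-case tail, uniformly in the variance budget, in every separable Hilbert space of dimension at least two. The lower bounds come from explicit designs and are matched by two supermartingales. One of these shows that the classical log-determinant bound remains valid when the variance replaces the squared noise bound in front of the log-determinant.

## 1 Introduction

Confidence ellipsoids for adaptively collected data, and the bandit algorithms built on them, rest on tail bounds for one statistic. Given predictable covariates $X_t$ in a Hilbert space, centered noises $\epsilon_t$ and $\rho>0$, this statistic is

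$$s_t=\|(\rho I+V_t)^{-1/2}M_t\|,\qquad V_t=\sum_{i\le t}X_iX_i^T,\qquad M_t=\sum_{i\le t}X_i\epsilon_i .$$

Suppose that $|\epsilon_t|\le B$ and that the conditional variance of $\epsilon_t$ is at most $\sigma_t^2$. Martinez-Taboada, Gonzalez and Ramdas (2025), henceforth MGR, control $s_t$ through

$$\nu_t=\sum_{i\le t}\sigma_i^2g_i,\qquad g_i=X_i^T(\rho I+V_i)^{-1}X_i .$$

We call $g_i$ the leverage of round $i$. If $\nu_n\le C^2$ almost surely, their Theorem 3 states that

$$\mathbb P\Big(\max_{t\le n}s_t\ge r\Big)\le 2\exp\Big(-\frac{C^2}{B^2}\,h\Big(\frac{Br}{C^2}\Big)\Big),\qquad h(u)=(1+u)\log(1+u)-u. \tag{1}$$

Their proof discards the contraction caused by the growth of $V_t$. Their time-uniform version also loses to the sub-Gaussian bound when the variance is not small. They leave a construction that overcomes this as an open problem. What is the true worst case on the left of (1)? Can a bound adapt to the variance without ever losing to the sub-Gaussian one? This paper answers both questions.

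**Related work.** Abbasi-Yadkori et al. (2011) give the time-uniform squared radius $B^2\log\det(I+\rho^{-1}V_t)+2B^2\log(1/\delta)$. Variance-dependent alternatives include those of Zhou et al. (2021), MGR and Janz (2026). Jun and Kim (2024) obtain a radius in which the true noise level multiplies the dimension and a conservative noise level multiplies $\log(1/\delta)$. Their result concerns a reweighted estimator and holds up to constants. On the side of lower bounds, adaptivity is known to inflate $s_t$ in dimension two and higher (Lattimore, 2023; Chen et al., 2026). We know of no earlier determination of the worst case in (1). Appendix B gives further references.

**Main contributions and techniques.** Our main result is Theorem 3. For bounded covariates in $\mathbb R^d$, $d\ge2$, it says that the worst case of the probability in (1) is

$$\exp\Big(-(1+o(1))\,\frac{r^2-C^2}{2B^2\,q(C^2/B^2)}\Big)\qquad\text{as }\frac{r^2-C^2}{B^2}\to\infty, \tag{2}$$

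uniformly in $C$. Here $q$ increases from $0$ to $1$ and solves an explicit differential equation. In infinite dimension, or with unbounded covariates, a Poisson regime appears as well. The lower bounds use a scalar design whose noise law changes along the solution of that equation, followed by rounds orthogonal to the current estimation error.

For the upper bounds we prove a sharp form of Hoeffding's lemma with a quadratic term. If $\sigma_t\le\sigma\le B$, it gives, with probability at least $1-\delta$,

$$s_t^2\le\sigma^2\log\det(I+\rho^{-1}V_t)+2B^2\log(1/\delta)\quad\text{for all }t. \tag{3}$$

## 2 Preliminaries

### 2.1 Nonnegative supermartingales

We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, where $(\mathcal F_t)_{t\ge0}$ is a filtration.

**Fact 1 (Ville, 1939).** A nonnegative supermartingale with $S_0=1$ satisfies $\mathbb P(\exists t:S_t\ge1/\delta)\le\delta$.

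### 2.2 Variance proxies of bounded variables

For $a\in[0,1]$, let

$$\tau(a)=\int_0^1a^{2u}\,du,\qquad\text{so that}\qquad\tau(a)=\frac{1-a^2}{2\log(1/a)}\quad(0<a<1).$$

Let $P_a$ be the law with mass $a/(1+a)$ at $1$ and mass $1/(1+a)$ at $-a$. It is centered and has variance $a$.

**Fact 2.** If $|\epsilon|\le1$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le a$, then $\log\mathbb Ee^{\theta\epsilon}\le\tau(a)\theta^2/2$ for all $\theta\in\mathbb R$.

This combines two published results. For $\theta\ge0$, the law $P_a$ maximizes $\mathbb Ee^{\theta\epsilon}$ (Bennett, 1962; Hoeffding, 1963, Lemma 2). A centered Bernoulli$(p)$ variable has cumulant generating function at most $(1-2p)t^2/(4\log\frac{1-p}{p})$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013). Take $p=a/(1+a)$ and $t=(1+a)\theta$, and use $-\epsilon$ for negative $\theta$.

## 3 Problem statement

Fix a real separable Hilbert space $H$ with $\dim H\ge2$, a regularizer $\rho>0$, and a covariate bound $L\in(0,\infty]$. Inequality (1) places no bound on the covariates, which corresponds to $L=\infty$.

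**Assumption 1.** The covariate $X_t\in H$ is $\mathcal F_{t-1}$-measurable, with $\|X_t\|\le L$. The noise $\epsilon_t$ is $\mathcal F_t$-measurable, with $\mathbb E_{t-1}\epsilon_t=0$.

**Assumption 2 (Bounded noise).** We have $|\epsilon_t|\le B$ and $\mathbb E_{t-1}\epsilon_t^2\le\sigma_t^2$, where $\sigma_t\in[0,B]$ is $\mathcal F_{t-1}$-measurable.

Requiring $\sigma_t\le B$ loses nothing, since truncating $\sigma_t$ at $B$ only decreases $\nu_t$. For $z,v>0$, define the worst-case tail

$$U(z,v)=\sup\ \mathbb P\Big(\max_{t\le n}s_t^2\ge B^2z\Big).$$

The supremum runs over all $n$ and all processes that satisfy both assumptions and $\nu_n\le B^2v$ almost surely. The best radius that any theorem with these hypotheses can give is

$$r^*(C,\delta)=\inf\{r>0:U(r^2/B^2,C^2/B^2)\le\delta\}.$$

The function $U$ does not depend on $B$. **In all proofs we rescale to $B=1$.**

## 4 Main results

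Section 4.1 reduces the problem to a scalar recursion. Section 4.2 constructs the two supermartingales, and Section 4.3 states the matching lower bounds. Section 4.4 compares the results with earlier inequalities.

### 4.1 Separating the leverage from the prediction error

Let $y_t=X_t^T(\rho I+V_{t-1})^{-1}M_{t-1}$. Then

$$s_t^2=s_{t-1}^2+g_t\epsilon_t^2+(1-g_t)(2y_t\epsilon_t-y_t^2),\qquad(1-g_t)y_t^2\le g_ts_{t-1}^2. \tag{4}$$

This recursion is classical (Lai and Wei, 1982). To verify it, put $A=\rho I+V_{t-1}$ and $w=X_t^TA^{-1}X_t$. The Sherman–Morrison formula gives $g_t=w/(1+w)\in[0,1)$ and

$$s_t^2=s_{t-1}^2+2y_t\epsilon_t+w\epsilon_t^2-(1-g_t)(y_t+w\epsilon_t)^2 .$$

Expanding gives the identity, and the inequality is the Cauchy–Schwarz bound $y_t^2\le ws_{t-1}^2$. The determinant is multiplied by $1+w$ in this round, so

$$\log\det(I+\rho^{-1}V_t)=-\sum_{i\le t}\log(1-g_i)\ge\sum_{i\le t}g_i. \tag{5}$$

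Call a round *orthogonal* if $y_t=0$. It adds exactly $g_t\epsilon_t^2$ to $s_t^2$. Such rounds are always available, because $\dim H\ge2$. We pair them with the noise law $T_a$, which has mass $a/2$ at each of $\pm B$ and mass $1-a$ at $0$.

### 4.2 Supermartingale constructions

The first construction rests on the following inequality, proved in Appendix A.1.

**Lemma 1 (Hoeffding's lemma with a quadratic term).** If $|\epsilon|\le1$ and $\mathbb E\epsilon=0$, then for all $g\in[0,1)$ and $b\in\mathbb R$,

$$\mathbb E\exp\Big(\frac{g\epsilon^2}2+b\epsilon\Big)\le\big(1+(e^{g/2}-1)\,\mathbb E\epsilon^2\big)\exp\Big(\frac{b^2}{2(1-g)}\Big).$$

The usual Gaussian integration argument gives the same exponential with prefactor $(1-g)^{-1/2}$. The prefactor in Lemma 1 is the best possible even at $b=0$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\lambda\in[0,1/2]$,

$$S_t=\exp\Big(\frac{\lambda s_t^2}{B^2}\Big)\prod_{i\le t}\Big(1+\frac{\sigma_i^2}{B^2}(e^{\lambda g_i}-1)\Big)^{-1}$$

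is a nonnegative supermartingale. It is a martingale if every round is orthogonal and $\epsilon_t$ has conditional law $T_{\sigma_t^2/B^2}$.

*Proof.* Apply Lemma 1 conditionally, with $g=2\lambda g_t\le g_t$ and $b=2\lambda(1-g_t)y_t$. We have

$$\frac{b^2}{2(1-g)}\le2\lambda^2(1-g_t)y_t^2\le\lambda(1-g_t)y_t^2 .$$

By (4), it follows that $\mathbb E_{t-1}e^{\lambda(s_t^2-s_{t-1}^2)}\le1+\sigma_t^2(e^{\lambda g_t}-1)$. For an orthogonal round with the stated law, the two sides are equal. ∎

**Corollary 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$s_t^2\le\nu_t+\frac13\sum_{i\le t}\sigma_i^2g_i^2+2B^2\log(1/\delta)\quad\text{for all }t.$$

In particular, (3) holds if $\sigma_t\le\sigma$. If $\dim H=d<\infty$, the middle term is at most $B^2dL^2/(3\rho)$.

The proof is in Appendix A.2.

Theorem 1 stops at $\lambda=1/2$. Larger values are possible if $\lambda$ decreases as variance accumulates. To describe how fast it must decrease, define

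$$F(x)=\sup_{0<a\le1}\frac{\tau(a)-x}{a}\quad(0<x<1),\qquad\qquad\int_0^{q(v)}\frac{dx}{F(x)}=v. \tag{6}$$

**Lemma 2.** The function $F$ is positive, finite, continuous and decreasing, and $F(x)=1-x$ for $x\ge1/2$. Equation (6) defines an increasing $C^1$ function $q:(0,\infty)\to(0,1)$ with

$$q'=F(q),\qquad q(v)\ge1-e^{-v},\qquad q(v)\sim\frac1{2\log(1/v)}\ \text{ as }v\to0 .$$

The proof is in Appendix A.3. Put $\kappa=1/(2q)$.

**Theorem 2.** Under Assumptions 1 and 2, fix $\eta>0$ and let $u_t=\eta+\nu_t/B^2$. Then

$$\exp\Big(\kappa(u_t)\frac{s_t^2}{B^2}-\int_\eta^{u_t}(e^{\kappa(u)}-1)\,du\Big)$$

is a nonnegative supermartingale. Consequently,

$$U(z,v)\le\exp\big(-\kappa(\eta+v)\,z+v\,e^{\kappa(\eta)}\big). \tag{7}$$

*Proof.* The function $-\kappa'=2\kappa^2F(q)$ is positive and decreasing, so $\kappa$ is decreasing and convex. Write $g=g_t$, $y=y_t$, $a=\sigma_t^2$ and $\lambda=\kappa(u_t)$. All four are $\mathcal F_{t-1}$-measurable, and $u_t-u_{t-1}=ga$.

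The increment in (4) is a convex combination with weights $g$ and $1-g$. Hölder's inequality gives the first line below. The second uses Fact 2 and $e^{\lambda\epsilon_t^2}\le1+(e^\lambda-1)\epsilon_t^2$. The third uses the definition of $F$ and the inequality in (4).

$$\begin{aligned}
\log\mathbb E_{t-1}e^{\lambda(s_t^2-s_{t-1}^2)}
&\le g\log\mathbb E_{t-1}e^{\lambda\epsilon_t^2}+(1-g)\log\mathbb E_{t-1}e^{\lambda(2y\epsilon_t-y^2)}\\
&\le ga(e^\lambda-1)+2\lambda^2(1-g)y^2\,\big(\tau(a)-q(u_t)\big)\\
&\le ga(e^\lambda-1)-ga\,\kappa'(u_t)\,s_{t-1}^2 .
\end{aligned}$$

Convexity gives $\kappa(u_t)-ga\,\kappa'(u_t)\le\kappa(u_{t-1})$. Monotonicity gives $ga(e^\lambda-1)\le\int_{u_{t-1}}^{u_t}(e^{\kappa(u)}-1)\,du$. Together these prove the supermartingale property. Fact 1 and the monotonicity of $\kappa$ then yield (7). ∎

The term $-q(u_t)$ in the second line comes from the contraction term $-y_t^2$ in (4). The next result shows that Theorem 2 uses this contraction in full.

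### 4.3 Lower bounds

**Lemma 3 (Extremal scalar design).** Let $v_0>0$ and $0<p<q(v_0)$. There is a constant $K$ with the following property. For every $z\ge0$, there is a deterministic design on a line, with independent noises satisfying Assumptions 1 and 2, such that

$$\nu_n\le B^2v_0\qquad\text{and}\qquad\mathbb P(s_n^2\ge B^2z)\ge\exp\Big(-K-\frac z{2p}\Big).$$

The proof is in Appendix A.4. Informally, suppose that the normalized sum has variance proxy $x$. A round with small leverage $g$ and noise $P_a$ raises this proxy by $g(\tau(a)-x)$ and spends $ga$ of the budget. Thus $F(x)$ is the best gain per unit of budget. The design begins with very skewed noise. If the budget is large enough, it ends with nearly symmetric signs.

The remaining ingredient is the largest leverage that orthogonal rounds can sustain indefinitely. Set

$$\beta=\begin{cases}1,&L=\infty,\\ L^2/(\rho+L^2),&L<\infty,\ \dim H=\infty,\\ 0,&L<\infty,\ \dim H<\infty.\end{cases}$$

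Let $\psi(\lambda)=(e^{\beta\lambda}-1)/\beta$, read as $\lambda$ when $\beta=0$, and define

$$\mathcal I(z,v)=\max_{0\le\lambda\le1/2}\{\lambda z-v\psi(\lambda)\}=\begin{cases}0,&z\le v,\\ \frac v\beta\,h\big(\frac zv-1\big),&v<z\le ve^{\beta/2},\\ \frac z2-v\psi(\frac12),&z>ve^{\beta/2}.\end{cases}$$

For $\beta=0$ this equals $(z-v)_+/2$.

**Theorem 3 (Worst-case tail).** Along every sequence of pairs $(z,v)$ with $\mathcal I(z,v)\to\infty$,

$$-\log U(z,v)=(1+o(1))\,\frac{\mathcal I(z,v)}{q(v)} .$$

The proof is in Appendix A.5. No relation between $z$ and $v$ is assumed, and $v$ may tend to zero or to infinity. The case $\beta=0$ is (2). For $\beta>0$, Bennett's function $h$ does appear in the answer, but it acts on the squared norm, and only up to $r=e^{\beta/4}C$.

**Corollary 2 (Optimal radii).**

1. For fixed $C$, as $\delta\to0$, we have $r^*\sim B\sqrt{2q(C^2/B^2)\log(1/\delta)}$.
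2. If $\beta=0$, then $(r^*)^2=C^2+(2+o(1))B^2q(C^2/B^2)\log(1/\delta)$ as $\delta\to0$, uniformly over $C\ge C_0>0$.
3. For fixed $\delta\in(0,1)$, we have $r^*\ge C$, and $r^*\sim C$ as $C\to\infty$.

The constants in the time-uniform bounds are also forced.

**Proposition 1 (Linear boundaries).** Let $\beta>0$, $\alpha\ge0$ and $c>0$. Call a boundary *valid* for a class of processes if, for every process in the class and every $\delta\in(0,1)$, the probability that $s_t^2$ ever exceeds it is at most $\delta$.

1. The boundary $\alpha\nu_t+cB^2\log(1/\delta)$ is valid under Assumptions 1 and 2 if and only if $c\ge2$ and $\alpha\ge c\,\psi(1/c)$.
2. Fix $\sigma\in(0,B]$. Suppose that $\alpha\log\det(I+\rho^{-1}V_t)+cB^2\log(1/\delta)$ is valid under these assumptions with $\sigma_t\equiv\sigma$. Then $\alpha\ge\sigma^2$. If $\alpha=\sigma^2$, then $c\ge1-\sigma^2/B^2$.

Both results are proved in Appendix A.6. By the second part, the first coefficient in (3) is optimal. Given that coefficient, the second must remain of order $B^2$ even as $\sigma\to0$.

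MGR also treat unbounded noise under the Bernstein condition

$$\mathbb E_{t-1}|\epsilon_t|^m\le\tfrac12m!\,B^{m-2}\sigma_t^2\quad(m\ge2),$$

with $\sigma_t$ predictable. Their Theorem 2 gives the radius $B\log(2/\delta)+C\sqrt{2\log(2/\delta)}$. As $\delta\to0$, its first term is optimal and its second is not.

**Proposition 2 (Bernstein noise).** Let $L=\infty$, and define $U_{\rm Bern}$ like $U$, with the Bernstein condition replacing Assumption 2. For $r>1$,

$$\tfrac12\min(v,2)\,e^{-r}\le U_{\rm Bern}(r^2,v)\le2e^{1+3v}\Big(1+\frac{r^2}{24}\Big)e^{-r}.$$

The proof is in Appendix A.7.

### 4.4 Comparison to existing work

The table compares radii, with $\ell=\log(1/\delta)$.

| Regime | MGR | Best possible |
|---|---|---|
| Bounded noise, $C$ fixed, $\delta\to0$ | $\sim B\ell/\log\ell$ | $\sim B\sqrt{2q(C^2/B^2)\,\ell}$ |
| Bounded noise, $\delta$ fixed, $C\to\infty$ | $\sim C\sqrt{2\log(2/\delta)}$ | $\sim C$ |
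| Bounded noise, uniform in time, $\nu_t\to\infty$ | order $\sqrt{\nu_t\log\nu_t}$ | order $\sqrt{\nu_t}$ |
| Bernstein noise, $L=\infty$, $C$ fixed, $\delta\to0$ | $B\ell+C\sqrt{2\ell}+O(1)$ | $B\ell+O(\log\ell)$ |

Bound (3) never exceeds the bound of Abbasi-Yadkori et al. (2011) with sub-Gaussian parameter $B$. It is strictly smaller whenever $\sigma<B$ and $V_t\ne0$. Adapting to the variance therefore costs nothing relative to that bound.

Janz (2026) normalizes by the predictable covariance and allows general bounded increments. Suppose that the conditional variance equals $\sigma^2$, and put $\Lambda=\ell+\frac12\log\det(I+\rho^{-1}V_t)$. After rescaling, his Corollary 3.3 gives

$$s_t\le\sigma\sqrt{2\Lambda}+\frac{BL\Lambda}{3\sqrt\rho}.$$

This can beat (3) for large $\rho$. However, it contains a term linear in $\Lambda$, whereas the radius from (3) is at most $B\sqrt{2\Lambda}$ and needs no bound on the covariates.

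## 5 Applications to online linear regression

Let $Y_t=X_t^T\theta^*+\epsilon_t$ with $\|\theta^*\|\le D$, and let $\hat\theta_t=(\rho I+V_t)^{-1}\sum_{i\le t}X_iY_i$. Then

$$(\rho I+V_t)^{1/2}(\hat\theta_t-\theta^*)=(\rho I+V_t)^{-1/2}(M_t-\rho\theta^*).$$

The norm of this vector is at most $s_t+\sqrt\rho D$, and it equals $s_t$ when $\theta^*=0$. This proves the following.

**Corollary 3.** Under Assumptions 1 and 2 with $\sigma_t\le\sigma$, with probability at least $1-\delta$, for all $t$,

$$\|(\rho I+V_t)^{1/2}(\hat\theta_t-\theta^*)\|\le\sqrt{\sigma^2\log\det(I+\rho^{-1}V_t)+2B^2\log(1/\delta)}+\sqrt\rho D .$$

Under Assumptions 1 and 2 with only the budget $\nu_n\le C^2$, the smallest constant radius that is valid simultaneously for all $t\le n$, for every $n$ and every such process, lies between $r^*(C,\delta)$ and $r^*(C,\delta)+\sqrt\rho D$.

## 6 Conclusion

We have identified the exponent of the worst-case tail under the hypotheses of the Bennett-type inequality of MGR. The radius can be reduced by an unbounded factor as $\delta\to0$, and the logarithm in their time-uniform bound can be removed. The term $\sqrt{\nu_t}$ cannot be removed in any dimension above one.

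Two natural questions remain. One is the exact exponent when the variances are also capped below $B^2$. The other is the prefactor hidden in the $o(1)$ of Theorem 3. Appendix C lists the limitations of the results.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By symmetry and continuity, we may assume $b>0$ and $g>0$. For $x\le1$, the map $b\mapsto bx-b^2/(2(1-g))$ is nonincreasing on $[1,\infty)$, so we may also assume $b\le1$. Put $k=g/2$, $w(x)=e^{kx^2}$ and

$$K=e^k-1,\qquad D=e^{-k}-1+k,\qquad m=\tfrac12(\sinh b-be^{-b}),\qquad Q=e^{b^2/(2(1-g))}.$$

We claim that, for $|x|\le1$:

- (a) $e^{bx}\le\cosh b+x\sinh b-m(1-x^2)$;
- (b) $0\le e^k-w(x)\le K(1-x^2)w(x)$;
- (c) $w(x)\big(1+Dx^2(1-x^2)\big)\le1+Kx^2$;
- (d) $\cosh b-m+K|x|\sinh b\le Q(1+Dx^2)$.

Assume these for now. By (b), $xw(x)\le xe^k+K|x|(1-x^2)w(x)$. Combining this with (a), then using (d) and $\cosh b\le Q$, and finally (c), we get

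$$\begin{aligned}
w(x)e^{bx}&\le xe^k\sinh b+w(x)\big[x^2\cosh b+(1-x^2)(\cosh b-m+K|x|\sinh b)\big]\\
&\le xe^k\sinh b+Q\,w(x)\big(1+Dx^2(1-x^2)\big)\\
&\le xe^k\sinh b+Q(1+Kx^2).
\end{aligned}$$

Taking expectations at $x=\epsilon$ proves the lemma.

*Proof of (a).* The right side is the quadratic that matches $e^{bx}$ at $\pm1$ and matches its derivative at $-1$. The Hermite remainder is $\frac16b^3e^{b\zeta}(x+1)^2(x-1)\le0$, for some $\zeta\in[-1,1]$.

*Proof of (b).* By convexity, $0\le e^{k(1-x^2)}-1\le K(1-x^2)$. Multiply by $w(x)$.

*Proof of (c).* Let $\xi$ be Bernoulli$(x^2)$ and $W=k(\xi-x^2)\ge-k$. Then $(1+Kx^2)/w(x)=\mathbb Ee^W$. The function $(e^u-1-u)/u^2$ is increasing, so $e^W\ge1+W+DW^2/k^2$. Take expectations.

*Proof of (d).* As a function of $b$, let

$$f(b)=\cosh b-m=\tfrac14e^b+(\tfrac34+\tfrac b2)e^{-b}.$$

Then $f(0)=1$ and $f'(0)=f''(0)=0$. The third derivative $f'''(b)=\frac14e^b+(\frac34-\frac b2)e^{-b}$ is convex on $[0,1]$ and at most $1$ at both endpoints. Hence $f(b)\le1+b^3/6$. Since $Q\ge1+b^2/(2(1-g))$, it suffices to prove

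$$K|x|\sinh b\le\tfrac12cb^2+QDx^2,\qquad c=\frac1{1-g}-\frac b3. \tag{8}$$

*Case $b\le g$.* The inequality $\sinh u\le ue^{u^2/6}$ gives $\sinh b\le b\sqrt Q$ and $K=2e^{k/2}\sinh(k/2)\le ke^{k/2+k^2/24}$. Jensen's inequality gives

$$2D=k^2\int_0^12(1-t)e^{-kt}\,dt\ge k^2e^{-k/3}.$$

Using $e^u\le1+u+u^2$ on $[0,1]$, we obtain

$$\frac{K^2}{2D}\le\exp\Big(\frac{2g}3+\frac{g^2}{48}\Big)\le1+\frac{2g}3+g^2\le c .$$

By the AM–GM inequality, the right side of (8) is at least $b|x|\sqrt{2cQD}\ge K|x|\sinh b$.

*Case $g<b\le1$.* It suffices to show that $2K(\sinh b)/b\le bc$. Comparing power series with their values at $1$ gives $2K\le g(1+g/3)$ and $(\sinh b)/b\le1+b^2/5$. Also $c\ge1+g-b/3$. So it is enough that

$$\phi(b)=b(1+g)-\frac{b^2}3-g\Big(1+\frac g3\Big)\Big(1+\frac{b^2}5\Big)\ge0\quad\text{on }[g,1].$$

The function $\phi$ is concave, and

$$\phi(g)=g^2\Big(\frac13-\frac{g(1+g/3)}5\Big)>0,\qquad\phi(1)=\frac23-\frac g5-\frac{2g^2}5>0 .$$

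This proves (8). ∎

### A.2 Proof of Corollary 1

Apply Fact 1 to Theorem 1 with $\lambda=1/2$, and use $\log(1+u)\le u$ and $2(e^{g/2}-1)\le g+g^2/3$. This gives the first claim. Bound (3) follows from (5) and $g+g^2/3\le-\log(1-g)$.

Now let $\dim H=d<\infty$ and $A_t=\rho I+V_t$. The Sherman–Morrison formula and the bound $g_t\le L\|A_t^{-1}X_t\|$ give

$$\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}=\frac{\|A_t^{-1}X_t\|^2}{1-g_t}\ge\frac{g_t^2}{L^2}.$$

Summing over $t$ gives $\sum_tg_t^2\le dL^2/\rho$. ∎

### A.3 Proof of Lemma 2

Taking $a=1$ gives $F(x)\ge1-x$. If $\tau(a)>x$, then $\log(1/a)<1/(2x)$. Since $\tau\le1$, it follows that

$$1-x\le F(x)\le(1-x)e^{1/(2x)} .$$

Thus $F$ is a finite supremum of decreasing affine functions, so it is continuous and decreasing.

Convexity of $u\mapsto a^{2u}$ gives $\tau(a)\le(1+a^2)/2\le(1+a)/2$. For $x\ge1/2$ this is at most $x+a(1-x)$, so $F(x)=1-x$ there.

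Hence $G(x)=\int_0^xdu/F(u)$ is an increasing $C^1$ bijection from $(0,1)$ onto $(0,\infty)$, with $G(x)\le-\log(1-x)$. Its inverse $q$ satisfies $q'=F(q)$ and $q(v)\ge1-e^{-v}$.

Finally, fix $\theta\in(0,1)$ and take $a=e^{-\theta/(2x)}$. Then

$$F(x)\ge x\Big(\frac{1-a^2}\theta-1\Big)e^{\theta/(2x)} .$$

Since $\theta$ is arbitrary, $\log F(x)\sim1/(2x)$ as $x\to0$. Monotonicity gives $(1-\theta)x/F(\theta x)\le G(x)\le x/F(x)$. Therefore $\log(1/G(x))\sim1/(2x)$, which is the last claim. ∎

### A.4 Proof of Lemma 3

*The variance schedule.* Choose $p_1\in(p,q(v_0))$. For an integer $k$, let $x_j=jp_1/k$. For $1\le j\le k$, pick $a_j\in(0,1)$ such that, with $\tau_j=\tau(a_j)$,

$$\frac{\tau_j-x_j}{a_j}\ge\frac{F(x_j)}{1+1/k}.$$

Define

$$W_0=\rho,\qquad W_j=W_{j-1}\frac{\tau_j-x_{j-1}}{\tau_j-x_j},\qquad w_j=W_j-W_{j-1}>0 .$$

Then $w_j\tau_j=W_jx_j-W_{j-1}x_{j-1}$, so

$$\sum_jw_j\tau_j=p_1W_k. \tag{9}$$

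Moreover,

$$\sum_ja_j\log\frac{W_j}{W_{j-1}}\le\sum_j\frac{a_j(x_j-x_{j-1})}{\tau_j-x_j}\le\Big(1+\frac1k\Big)\sum_j\frac{x_j-x_{j-1}}{F(x_j)} . \tag{10}$$

As $k\to\infty$, the right side tends to $\int_0^{p_1}dx/F(x)<v_0$. Fix $k$ so that it is at most $v_0$. None of these choices depends on $z$.

*The design.* Block $j$ consists of

$$n_j=\Big\lceil\frac{z\,w_j\tau_j^2}{p_1^2W_k(1-a_j)^2}\Big\rceil$$

rounds, each with scalar covariate $\sqrt{w_j/n_j}$ and independent noise of law $P_{a_j}$. Let $n=\sum_jn_j$. For large $z$, all covariates are at most $L$. At the end of block $j$ we have $\rho+V_t=W_j$. So (5) and (10) give $\nu_n\le v_0$.

*The event.* Suppose that in every block $j$ the fraction of noises equal to $1$ is at least $1/(1+a_j)$. The average noise in that block is then at least $1-a_j$. By (9),

$$M_n\ge\sum_j\sqrt{w_jn_j}\,(1-a_j)\ge\frac{\sqrt z}{p_1\sqrt{W_k}}\sum_jw_j\tau_j=\sqrt{zW_k},$$

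so $s_n^2\ge z$.

The Kullback–Leibler divergence of Bernoulli$(1/(1+a))$ from Bernoulli$(a/(1+a))$ is

$$\frac{1-a}{1+a}\log\frac1a=\frac{(1-a)^2}{2\tau(a)} .$$

By Cramér's theorem and independence of the blocks, as $z\to\infty$ the negative logarithm of the probability of the event is

$$(1+o(1))\sum_jn_j\frac{(1-a_j)^2}{2\tau_j}=(1+o(1))\frac z{2p_1}.$$

This is at most $z/(2p)$ for all $z\ge z_0$, for some $z_0$. For $z<z_0$, use the design for $z_0$ and take $K=z_0/(2p)$. ∎

### A.5 Proof of Theorem 3

We first record two facts about orthogonal rounds. Each can be used after any deterministic initial design.

**(O1)** *For any $u>0$, a deterministic number of orthogonal rounds with Rademacher noise can add exactly $u$ to both $s_t^2$ and $\nu_t$.*

Fix a finite $L_0\in(0,L]$, and take $X_t$ of norm $L_0$ perpendicular to $(\rho I+V_{t-1})^{-1}M_{t-1}$. Then $g_t\ge L_0^2/(\rho+\operatorname{tr}V_t)$, and these deterministic lower bounds have a divergent sum. Each round adds $g_t$ to both quantities. Shorten the last covariate so that the total is exactly $u$, and use zero covariates afterwards.

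**(O2)** *If $0<g<\beta$, any number of orthogonal rounds can all have leverage $g$.*

If $L=\infty$, rescale the perpendicular direction used in (O1). If $\dim H=\infty$, take $X_t$ perpendicular to all earlier covariates, with $\|X_t\|^2=\rho g/(1-g)\le L^2$.

By passing to subsequences, we may assume that $v$ converges in $[0,\infty]$. If the limit is finite, then $z\to\infty$ and $\mathcal I\sim z/2$, so the claim becomes $-\log U\sim\kappa(v)z$.

**Case 1: $v\to v_\infty\in(0,\infty)$.** For each $\eta>0$, (7) gives $\liminf(-\log U)/z\ge\kappa(\eta+v_\infty)$. For $v_0<v_\infty$ and $p<q(v_0)$, Lemma 3 gives $\limsup(-\log U)/z\le1/(2p)$. Continuity of $q$ finishes this case.

**Case 2: $v\to0$.** By Lemma 2, $\kappa(v)\sim\log(1/v)$. Apply (7) with $\eta=v^\theta$, where $\theta\in(0,1)$. Then $ve^{\kappa(\eta)}=v^{1-\theta+o(1)}\to0$, so

$$-\log U\ge(\theta+o(1))\,z\log(1/v).$$

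For the reverse inequality, fix $\zeta>0$. Use $n=\lceil(1+\zeta)z\rceil$ rounds with scalar covariate $\sqrt{\rho/(\zeta n)}$ and independent noise $T_a$, where $a=v/\log(1+1/\zeta)$. Eventually $a\le1$ and the covariates are at most $L$. By (5), $\nu_n\le v$.

With probability $(a/2)^n$ all noises equal $1$, and then $s_n^2=n/(1+\zeta)\ge z$. Therefore

$$-\log U\le(1+\zeta+o(1))\,z\log(1/v).$$

Let $\theta\uparrow1$ and $\zeta\downarrow0$.

**Case 3: $v\to\infty$.** Now $q(v)\to1$, and $z>v$ eventually.

*Upper bound on $U$.* If $\beta>0$, then $g_t\le\beta$, and convexity gives $e^{\lambda g_t}-1\le g_t\psi(\lambda)$. Theorem 1 and Fact 1 give $U\le e^{-\mathcal I}$. If $\beta=0$, Corollary 1 gives $U\le e^{dL^2/(6\rho)-\mathcal I}$.

*Lower bound on $U$.* Fix $v_0>0$ and $0<p<q(v_0)$. We show that

$$-\log U\le\mathcal I/p+O(1+\sqrt{\mathcal I}). \tag{11}$$

This suffices, because $p$ can be taken arbitrarily close to $1$.

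If $\beta=0$, run the design of Lemma 3 with target $z-v+v_0$, and then use (O1) to add $v-v_0$. The total budget is at most $v$, and $-\log U\le K+(z-v+v_0)/(2p)$. This gives (11).

If $\beta>0$, put $z_2=\min(z,ve^{\beta/2})$ and $z_1=z-z_2$, so that

$$\mathcal I(z,v)=z_1/2+\mathcal I(z_2,v).$$

Let $\mu=(v-v_0)/\beta$ and $k=\lfloor z_2/\beta\rfloor+1$, and choose $g<\beta$ with $gk\ge z_2$. Run the design of Lemma 3 with target $z_1$. Follow it, using (O2), with $m\ge\mu$ orthogonal rounds of leverage $g$ and independent noise $T_{\mu/m}$.

The second stage spends $g\mu\le v-v_0$. It adds to $s_t^2$ an independent Binomial$(m,\mu/m)$ variable multiplied by $g$. Letting $m\to\infty$ gives

$$U(z,v)\ge e^{-K-z_1/(2p)}\,\mathbb P(N_\mu\ge k), \tag{12}$$

where $N_\mu$ is Poisson with mean $\mu$.

Write $J(k,\mu)=k\log(k/\mu)-k+\mu$. Eventually $1\le k/\mu\le2$. Comparing the two Poisson mass functions gives

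$$\mathbb P(N_\mu\ge k)\ge\mathbb P(k\le N_k\le k+\sqrt k)\,\exp\big(-J(k,\mu)-\sqrt k\log(k/\mu)\big).$$

The first factor is bounded away from zero by the central limit theorem. Since $J(k,\mu)\ge(k-\mu)^2/(2k)$, we have $k\log^2(k/\mu)\le8J(k,\mu)$. The partial derivatives of $J$ are bounded on the cone $1\le k/\mu\le2$, so

$$J(k,\mu)=J(z_2/\beta,v/\beta)+O(1)=\mathcal I(z_2,v)+O(1).$$

Substituting these estimates into (12) proves (11). ∎

### A.6 Proofs of Corollary 2 and Proposition 1

*Corollary 2.* Let $v=C^2$ and $\zeta\in(0,1)$, and put $z_\pm=v+2(1\pm\zeta)q(v)\log(1/\delta)$. In parts 1 and 2,

$$\mathcal I(z_\pm,v)=(1\pm\zeta)q(v)\log(1/\delta)+O(1),$$

and $q(v)$ is bounded away from zero. Theorem 3 gives $U(z_+,v)<\delta<U(z_-,v)$ for small $\delta$. This holds along every sequence of admissible $C$, which gives the uniformity. Let $\zeta\downarrow0$.

For part 3, (O1) gives $U(v,v)=1$, so $r^*\ge C$. Theorem 1 and $e^{\lambda g}-1\le g(e^\lambda-1)$ give

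$$(r^*)^2\le\frac{C^2(e^\lambda-1)+\log(1/\delta)}\lambda\qquad(0<\lambda\le1/2).$$

Let $C\to\infty$ and then $\lambda\to0$. ∎

*Proposition 1, part 1.* Sufficiency follows from Theorem 1 with $\lambda=1/c$. Conversely, validity implies $U(z,v)\le e^{-(z-\alpha v)/c}$. Put $z=xv$ with $x>1$, and let $v\to\infty$. Theorem 3 gives $\mathcal I(x,1)\ge(x-\alpha)/c$.

Letting $x\to\infty$ shows that $c\ge2$. At $x=e^{\beta/c}$ we then have $\mathcal I(x,1)=x/c-\psi(1/c)$, so $\alpha\ge c\,\psi(1/c)$.

*Part 2.* Put $a=\sigma^2$. By (O2), we may use $n$ orthogonal rounds of leverage $g\in(0,\beta)$ with independent noise $T_a$. By (5), validity makes $s_n^2+\alpha n\log(1-g)$ stochastically smaller than an exponential variable of mean $c$. For $0<\lambda<1/c$, it follows that

$$\big[(1+a(e^{\lambda g}-1))(1-g)^{\lambda\alpha}\big]^n\le(1-\lambda c)^{-1}\quad\text{for all }n.$$

So the bracket is at most $1$. Taking its logarithm and expanding at $g=0$ gives

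$$\lambda(a-\alpha)g+\tfrac12\lambda\big(\lambda a(1-a)-\alpha\big)g^2+O(g^3)\le0 .$$

Hence $\alpha\ge a$. If $\alpha=a$, then $\lambda(1-a)\le1$ for all $\lambda<1/c$, so $c\ge1-a$. ∎

### A.7 Proof of Proposition 2

For the lower bound, use one round with leverage $g$ and put $a=\min(v,2)$. Let the noise be standard Laplace with probability $a/2$, and zero otherwise. Then $\mathbb E|\epsilon|^m=m!\,a/2$ and $\mathbb P(s_1\ge r)=\frac a2e^{-r/\sqrt g}$. Let $g\uparrow1$.

For the upper bound, put $\lambda=1-1/r$ and $s=s_{t-1}$, and define

$$u(x)=\|(\rho I+V_t)^{-1/2}(M_{t-1}+xX_t)\|,\qquad\Phi(x)=\cosh(\lambda u(x)).$$

The function $\Phi$ is smooth. Where $u>0$, we have $u'^2+uu''=g_t$ and $u''\ge0$. Together with $\sinh y\le y\cosh y$, this gives $\Phi''\le\lambda^2g_t\Phi$, which is the estimate of Pinelis (1994).

By (4), $u(x)^2=s^2+x^2-(1-g_t)(x-y_t)^2\le s^2+x^2$. Hence $u(x)\le\max(s+|x|/2,\ s/2+|x|)$, and

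$$\Phi''(x)\le g_t\big(e^{\lambda s}e^{|x|/2}+e^{\lambda s/2}e^{\lambda|x|}\big).$$

For $0<\theta<1$, the Bernstein condition gives

$$\mathbb E_{t-1}\int_0^{|\epsilon_t|}(|\epsilon_t|-x)e^{\theta x}\,dx=\sum_{m\ge2}\frac{\theta^{m-2}\,\mathbb E_{t-1}|\epsilon_t|^m}{m!}\le\frac{\sigma_t^2}{2(1-\theta)}.$$

Taylor's formula, $\mathbb E_{t-1}\epsilon_t=0$ and $\Phi(0)\le\cosh(\lambda s)$ now yield

$$\begin{aligned}
\mathbb E_{t-1}\cosh(\lambda s_t)&\le\cosh(\lambda s)+g_t\sigma_t^2\Big(e^{\lambda s}+\frac r2e^{\lambda s/2}\Big)\\
&\le\cosh(\lambda s)+3g_t\sigma_t^2\Big(\cosh(\lambda s)+\frac{r^2}{24}\Big).
\end{aligned}$$

So $(\cosh(\lambda s_t)+r^2/24)\,e^{-3\nu_t}$ is a nonnegative supermartingale that starts at $1+r^2/24$. Fact 1 and $\cosh(r-1)\ge e^{r-1}/2$ finish the proof. ∎

## Appendix B: Extended related work

**Recursions for the squared norm.** Arguments based on (4) or an equivalent identity appear in Lai and Wei (1982), Dani et al. (2008), Zhou et al. (2021) and Zhao et al. (2023). Dekel et al. (2012) and Jun and Kim (2024) use the negative quadratic term to absorb the cross term by a sub-Gaussian bound. We use the same cancellation. Lemma 1 handles it jointly with the term $g_t\epsilon_t^2$ without loss, and Theorem 2 carries it beyond the sub-Gaussian threshold $\lambda=1/2$.

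**Quadratic forms and other normalizations.** The Gaussian integration mentioned after Lemma 1 is standard; see Hsu et al. (2012). Whitehouse et al. (2023) and Janz (2026) normalize by a variance process. When the noise variances change over time, their statistic differs from $s_t$.

**Lower bounds.** Lattimore (2023) shows that adaptive covariates force a logarithmic loss in linear regression. Chen et al. (2026) show that the squared unregularized statistic can grow linearly in dimension two and higher. We claim no novelty for this phenomenon, or for orthogonal rounds as a way to produce it. The contributions here are the variance schedule of Lemma 3 and the matching exponent of Theorem 3.

## Appendix C: Limitations

Theorem 3 is asymptotic on the logarithmic scale, and its $o(1)$ may depend on $H$, $\rho$ and $L$. It does not cover radii that stay comparable to $B$. It also excludes $\dim H=1$, although Cases 1 and 2 of its proof apply there unchanged.

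The worst case allows any variances up to $B^2$ within the budget. Smaller radii may be possible under further assumptions on the noise or the design.

For Bernstein noise, Proposition 2 is sharp only as $\delta\to0$ at a fixed budget. Finally, the lower bounds concern $s_t$ and the ridge ellipsoids built from it. They do not rule out smaller confidence sets based on other estimators.
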